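# A Short Convergence Proof for a Multiplicative Solution to Strictly Convex Least Squares Problems with Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the global convergence theorem of Teng et al. (2016) for their multiplicative least squares algorithm. The assumptions are unchanged: the starting point is positive and the cost function is strictly convex. The key step is an explicit quadratic function, built from any accumulation point of the residuals, that cannot increase once it is small. It replaces the analysis of the set of accumulation points in the original proof, and only the Cauchy-Schwarz inequality and the Bolzano-Weierstrass theorem are needed. The same proof allows upper bounds on the variables, a case that Teng et al. left open. Without strict convexity, provided that the matrix has no zero column, we show that the residuals still converge and that the cost tends to its optimal value.

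## 1. Introduction

Many tasks in image reconstruction and machine learning require an approximate solution of $Y=AX$ with bounds on the unknowns. Here $A\in\mathbb R^{M\times N}$ and $Y\in\mathbb R^M$ may have entries of either sign. After a translation that moves the lower bounds to zero, the least squares (LS) formulation is

$$\min_{0\le X\le C}F(X)=\|AX-Y\|^2, \tag{1}$$

where $0<C_j\le+\infty$ for every $j$. The choice $C=+\infty$ gives the nonnegativity constrained problem.

Multiplicative algorithms for (1) need no step size and keep the iterates positive. For nonnegative data, the classical example is the image space reconstruction algorithm [1],

$$X_j^{t+1}=X_j^t\,\frac{(A^TY)_j}{(A^TAX^t)_j}, \tag{2}$$

which was analyzed by De Pierro [2] and Eggermont [3] and used for matrix factorization by Lee and Seung [4]. For data of mixed sign, Sha et al. [5] proved the convergence of a different rule, which involves a square root. Xiao and Chen [6] gave a brief analysis of another rule. It establishes monotonicity, but it takes for granted that the limiting cost is the minimum. Recently, Chen and So [7] treated the entropic Bregman gradient method by means of a scaled Kurdyka-Łojasiewicz inequality.

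The closest work is that of Teng et al. [8], who introduced the algorithm studied here. Their main result (Theorems 9–11 of [8]) is that, for $C=+\infty$ and strictly convex $F$, the iterates converge to the minimizer from any positive start. Their proof follows the scheme used for the EM algorithm [9]. It derives monotonicity from two nested surrogates and then shows that

- (a) the iterates are bounded and their successive differences tend to zero;
- (b) the set of accumulation points is therefore connected, by a theorem of Ostrowski [10];
- (c) each accumulation point minimizes $F$ on a face of the orthant;
- (d) there are therefore finitely many accumulation points, and hence only one.

A sign argument then completes the optimality conditions.

In this paper, steps (a)–(d) are replaced by a single inequality, (12) below. It needs no information about the accumulation point to which it is applied, and it involves neither the faces of the feasible region nor strict convexity. For this reason, upper bounds can be included without a separate argument.

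The other ingredients are known. The descent estimate is a direct form of the surrogate bound in [4, 8], and the final sign argument is that of [8, 9]. Showing that an accumulation point traps the whole sequence is also a familiar strategy; compare the capture theorem for isolated local minima [11]. Our contribution is the trapping function (11), which works before the point is known to be isolated, stationary, or optimal. To our knowledge, it has not been used for this purpose. No result from the cited works is used in the proofs.

## 2. Methodology

Inequalities between vectors or matrices are componentwise, and $\|\cdot\|$ is the Euclidean norm. Fix any decompositions

$$A=A^+-A^-,\qquad -Y=Y^+-Y^-$$

with $A^\pm\ge0$ and $Y^\pm\ge0$, and fix $w_1,w_2>0$ with $w_1+w_2=1$. For a vector $X$, write $U=A^+X+Y^+$ and $V=A^-X+Y^-$, and define

$$D=\frac{(A^+)^TU}{w_1}+\frac{(A^-)^TV}{w_2},\qquad E=\left(\frac{A^+}{w_1}+\frac{A^-}{w_2}\right)^T(w_2U+w_1V). \tag{3}$$

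We also use the residual and half the gradient of $F$:

$$R=AX-Y=U-V,\qquad G=A^TR.$$

A superscript $t$ indicates that a quantity is evaluated at $X^t$.

**Algorithm 1** (Teng et al. [8]). Given $X^0$, compute

$$X_j^{t+1}=\min\left\{X_j^t\,\frac{E_j^t}{D_j^t},\;C_j\right\},\qquad j=1,\dots,N. \tag{4}$$

This is update (21) of [8], with numerator and denominator divided by $w_1w_2$, followed by truncation (22) of [8].

Subtracting $w_2U+w_1V$ from $U$ gives $w_1R$, and subtracting it from $V$ gives $-w_2R$. Hence $D-E=(A^+-A^-)^TR=G$, and (4) can be written as

$$X_j^{t+1}=\min\left\{X_j^t\left(1-\frac{G_j^t}{D_j^t}\right),\;C_j\right\}. \tag{5}$$

## 3. Convergence

The Kuhn-Tucker (KT) conditions for a feasible point $X$ of (1) are

$$G_j>0\ \Longrightarrow\ X_j=0,\qquad\qquad G_j<0\ \Longrightarrow\ X_j=C_j. \tag{6}$$

When $C_j=+\infty$, the second condition says that $G_j\ge0$. Thus, for $C=+\infty$, these are conditions (25) and (26) of [8]. They imply optimality, because $F(Z)\ge F(X)+2G^T(Z-X)\ge F(X)$ for every feasible $Z$.

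We work under the hypotheses of [8].

**Assumption 2.** The data satisfy the following:

1. $X^0>0$;
2. $A$ has no zero column;
3. $F$ is strictly convex, that is, $A^TA$ is invertible.

The two lemmas below use only items 1 and 2. By item 2, for each $j$ some $A_{ij}^+$ or $A_{ij}^-$ is positive. If $X>0$, the corresponding $U_i$ or $V_i$ is positive too, so $D_j>0$ and $E_j>0$. All iterates are therefore well defined and positive. They are feasible from $X^1$ on, so, after renumbering if necessary, we take $X^0\le C$.

**Lemma 3.** *The steps $S^t=X^{t+1}-X^t$ satisfy*

$$F(X^t)-F(X^{t+1})\ \ge\ \sum_j|G_j^t|\,|S_j^t|. \tag{7}$$

*Proof.* We omit the superscript $t$. Since $X\le C$, the truncation in (5) can only shorten an upward step. Hence

$$G_jS_j\le0,\qquad |S_j|\le\frac{X_j|G_j|}{D_j}. \tag{8}$$

The Cauchy-Schwarz inequality gives $(A^+S)_i^2\le U_i\sum_jA_{ij}^+S_j^2/X_j$ and $(A^-S)_i^2\le V_i\sum_jA_{ij}^-S_j^2/X_j$. It also gives $(a-b)^2\le a^2/w_1+b^2/w_2$ for real $a,b$. Therefore, by (3) and (8),

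$$\|AS\|^2\le\frac{\|A^+S\|^2}{w_1}+\frac{\|A^-S\|^2}{w_2}\le\sum_j\frac{D_jS_j^2}{X_j}\le\sum_j|G_j||S_j|. \tag{9}$$

Now (7) follows from $F(X)-F(X+S)=2\sum_j|G_j||S_j|-\|AS\|^2$. □

The next lemma is the main step.

**Lemma 4.** *The residuals $R^t$ converge.*

*Proof.* By Lemma 3, $\|R^t\|$ is nonincreasing. So $\{R^t\}$ has an accumulation point $R^*$, and $\|R^t\|\ge\|R^*\|$ for all $t$. Put $G^*=A^TR^*$. There is a $\delta>0$ such that

$$\|R^t-R^*\|^2<\delta\ \Longrightarrow\ |G_j^*|\le2|G_j^t|\quad\text{for all }j, \tag{10}$$

since the inequality is trivial when $G_j^*=0$ and holds by continuity otherwise. Define

$$L_t=\|R^t-R^*\|^2+3\left(\|R^t\|^2-\|R^*\|^2\right). \tag{11}$$

Then $L_t\ge\|R^t-R^*\|^2$, and $L_t\to0$ along a subsequence.

Expanding the square gives $L_t=4F(X^t)-2(R^*)^TR^t-2\|R^*\|^2$. Whenever $L_t<\delta$, it follows from $R^{t+1}-R^t=AS^t$, (7), and (10) that

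$$\begin{aligned}L_t-L_{t+1}&=4\left[F(X^t)-F(X^{t+1})\right]+2(G^*)^TS^t\\&\ge\sum_j\left(4|G_j^t|-2|G_j^*|\right)|S_j^t|\ \ge\ 0.\end{aligned} \tag{12}$$

Thus $L_t$ is nonincreasing from the first time that it falls below $\delta$. Since a subsequence tends to zero, $L_t\to0$, and so $R^t\to R^*$. □

**Theorem 5.** *Under Assumption 2, for any $C\in(0,+\infty]^N$, the whole sequence $\{X^t\}$ generated by Algorithm 1 converges. Its limit satisfies the KT conditions (6) and is the unique solution of (1).*

*Proof.* By Lemma 4, $X^t=(A^TA)^{-1}A^T(R^t+Y)$ converges to a feasible point $X^*$, at which $G$ takes the value $G^*$. In particular, all the $D_j^t$ are bounded by a constant $K$. Fix $j$ with $G_j^*\ne0$, and let $c=|G_j^*|/(2K)>0$.

If $G_j^*>0$, then (5) gives $X_j^{t+1}\le(1-c)X_j^t$ for large $t$. Hence $X_j^*=0$.

If $G_j^*<0$, then (5) gives

$$X_j^{t+1}\ge\min\{(1+c)X_j^t,\;C_j\}\ge X_j^t>0$$

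for large $t$. Hence $X_j^*>0$ and $X_j^*\ge\min\{(1+c)X_j^*,\,C_j\}$, which forces $X_j^*=C_j$.

So (6) holds and $X^*$ solves (1). The solution is unique by strict convexity. □

The case $C=+\infty$ is the convergence theorem of [8], whose proof is now complete. The case of finite upper bounds answers, under the same assumptions, the question raised in the conclusion of [8].

## 4. Problems without Strict Convexity

Strict convexity fails whenever there are more unknowns than equations, as in the numerical simulation of [8]. Lemmas 3 and 4 still apply to such problems, and they give the following supplement.

**Theorem 6.** *Suppose that $X^0>0$ and that $A$ has no zero column. Then, for any $C\in(0,+\infty]^N$, the sequence $\{AX^t\}$ converges and $F(X^t)$ tends to the optimal value of (1).*

*Proof.* By Lemma 4, $R^t\to R^*$ and $G^t\to G^*$. From (3), we have $D_j^t\ge\gamma_jX_j^t$, where

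$$\gamma_j=\sum_i\left[\frac{(A_{ij}^+)^2}{w_1}+\frac{(A_{ij}^-)^2}{w_2}\right]>0.$$

By (8), $|S_j^t|\le|G_j^t|/\gamma_j$, so the steps are bounded. Since $D$ is affine in $X$, there is a constant $K$ with $D_j^t\le K(t+1)$ for all $j$ and $t$.

Fix $j$ with $G_j^*\neq0$. Summing (7) over $t$ shows that $\sum_t|S_j^t|<\infty$, so $X_j^t$ has a finite limit $x_j$. Suppose that $G_j^*>0$ and $x_j>0$, or that $G_j^*<0$ and $x_j<C_j$. In the second case $X_j^t$ is eventually nondecreasing, so $x_j>0$ in both cases. In both cases the truncation is also inactive for large $t$. Thus, for large $t$,

$$|S_j^t|=\frac{X_j^t|G_j^t|}{D_j^t}\ge\frac{x_j|G_j^*|}{2K(t+1)},$$

which contradicts summability. Hence $x_j=0$ if $G_j^*>0$, and $x_j=C_j<+\infty$ if $G_j^*<0$.

For any feasible $Z$, we have $AZ-Y-R^*=\lim_tA(Z-X^t)$. Consequently,

$$F(Z)\ge\|R^*\|^2+2(R^*)^T(AZ-Y-R^*)=\|R^*\|^2+2\sum_{j:\,G_j^*\ne0}G_j^*(Z_j-x_j)\ge\|R^*\|^2.$$

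Since the iterates are feasible and $F(X^t)\to\|R^*\|^2$, this limit is the optimal value. □

## 5. Conclusion

For a positive start and a strictly convex cost, the global convergence of the algorithm of Teng et al. follows from a descent estimate, the trapping function (11), and a sign argument. The proof is the same with or without upper bounds. When $A$ is rank deficient but has no zero column, we have proved convergence of the residuals and optimality of the limiting cost. We do not prove convergence of the iterates themselves in that case.
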